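\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Recovering the Hurst index]{Recovering the Hurst index from boundary data of the stochastic multi-term time-fractional diffusion-wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the multi-term time-fractional diffusion-wave equation with highest order $\alpha<2$ and random source $f(t)\dot B^H(x)$, and ask how accurately the Hurst index $H$ can be recovered from finitely many boundary traces measured in white noise of level $\epsilon$. If $f$ is known, the optimal rate is $|\log\epsilon|^{-2}$. We prove local asymptotic normality, find the smallest asymptotic variance in closed form, and construct an estimator that attains it. If $f$ is unknown, no estimator is faster than $|\log\epsilon|^{-1/2}$. Two traces achieve this rate for $H\neq\frac12$, and achieve it up to an arbitrarily small loss in the exponent for $H=\frac12$. The exponent $\frac12$ is also the optimal one for the phaseless Fourier modes of $f$, whether or not $H$ is known.
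\end{abstract}

\maketitle

\section{Introduction}

Equations with several time-fractional derivatives describe transport in media that relax on more than one time scale. When the source is spread irregularly through such a medium, its spatial profile is often modeled by the derivative of a fractional Brownian motion (fBm). A single number, the Hurst index, then describes both the roughness of the source and the sign of its correlations. This number is rarely known in advance, and the interior of the medium is usually out of reach.

We study the problem
\begin{equation}\label{main}
\left\{
\begin{aligned}
&\sum_{k=1}^n\partial_t^{\alpha_k}u-\partial_{xx}u=f(t)\dot B^H(x), &&(x,t)\in(0,1)\times\R_+,\\
&\partial_xu(0,t)=0,\quad u(1,t)=0, &&t\in\R_+,
\end{aligned}
\right.
\end{equation}
with zero initial data. The Caputo derivatives have known orders $0<\alpha_1<\dots<\alpha_n=:\alpha<2$, the source function $f$ is deterministic, and $B^H$ is an fBm with index $H\in(0,1)$. This model is due to Feng, Yao, Li, and Wang \cite{FYLW}, who extended the single-term white noise model of \cite{GLWX}. For a given $H$, they showed that the variance of the Fourier transform $\hat u(0,\omega)$ determines $|\hat f(\omega)|$, and that the reconstruction is unstable at high frequencies. They also noticed that their numerical results depend little on $H$.

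This suggests asking how much the boundary data say about $H$ itself. We suppose that $P$ independent copies $u_p$ of the solution are observed in the form
\begin{equation}\label{data}
\mathrm dY_p(t)=u_p(0,t)\dd t+\epsilon\dd W_p(t),\qquad t\in\R_+,\quad p=1,\dots,P,
\end{equation}
where the $W_p$ are standard Brownian motions, independent of each other and of the sources. We look for the best possible accuracy as $\epsilon\to0$, and write $L=\log(1/\epsilon)$ throughout.

Inverse random source problems for time-fractional equations are treated, for example, in \cite{FLW,ND,LLZ}, and a recent result for another equation driven by an fBm is \cite{GYZ}. In these works the law of the driving noise is prescribed, and uniqueness is deduced from exact moments of the data. Stability and convergence rates for an inverse random source problem are studied in \cite{MH}. In a deterministic setting, Janno and Kian \cite{JK} determined both factors of a separated source from exact boundary data when the order is irrational. To our knowledge, the recovery of the Hurst index from \eqref{data} has not been considered.

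Estimation of $H$ is well understood when the fBm itself is observed, with or without noise \cite{GH,BF,CK,SzT}. The closest result is that of Chigansky and Kleptsyna \cite{CK}. For the observation $B^H+\epsilon W$ with $H>\frac34$, they proved local asymptotic normality with rate $\epsilon^{1/(2H-1)}/L$. Information bounds for the coefficients of stochastic evolution equations observed in noise are given in \cite{PR}. The results on the Hurst index concern data with stationary increments. The data \eqref{data} do not have this property, and they see the fBm only through an infinitely smoothing operator.

We obtain the following answer. Let $\hat f(\omega)$ decay like $|\omega|^{-\beta}$ in the sense of Section \ref{s:class}, which covers the three test functions of \cite{FYLW}.
\begin{enumerate}
\item If $f$ is known, there is an estimator with
\[
L^2(\hat H-H)\ \Longrightarrow\ \mathcal N\Big(0,\ \frac{3\pi^2(2-\alpha)}{2P}\Big(1+H+\frac{2\beta-1}{\alpha}\Big)^3\Big),
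\]
and neither the rate nor the variance can be improved (Theorem \ref{t:known}).
\item If $f$ is unknown, two paths give $H$ with error $O_\PP(L^{-1/2})$ for $H\ne\frac12$. For all $H$, they give $H$ and $|\hat f(\omega)|$ with error $O_\PP(L^{-1/2+\delta})$, where $\delta>0$ is arbitrary (Theorem \ref{t:unknown}).
\item If $f$ is unknown, no estimator of $H$ is more accurate than $c(PL)^{-1/2}$. The same bound holds for $|\hat f(\omega)|$, even when $H$ is known (Theorem \ref{t:lower}).
\end{enumerate}
The last statement applies to the inverse problem of \cite{FYLW}: with a fixed number of paths, even a single low frequency mode can be recovered only at a logarithmic rate.

The first result rests on a Szeg\H o type theorem, which says that about $L^2$ spatial modes of the noise are visible from the boundary and describes how they are distributed over the scales. The total count is an analogue of Laptev's theorem on weighted Laplace transforms \cite{Lap}; see also \cite{AGKLS}. The Fisher information depends on the distribution over scales, which we obtain by rational interpolation at geometrically spaced nodes, an idea going back to Newman \cite{New}. The second result starts from the cross-relation of multichannel blind deconvolution \cite{XLTK}. For the third, we construct a causal filter in time that imitates a change of the Hurst index in space.

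Section \ref{s:pre} fixes the notation and assumptions. Section \ref{s:direct} analyzes the covariance of the boundary data, and Section \ref{s:inverse} proves the three results above. Section \ref{s:ex} evaluates the constants in some examples, and Section \ref{s:con} lists what remains open.

\section{Preliminaries}\label{s:pre}

We fix a compact interval $\mathcal J\subset(0,1)$ and assume $H\in\mathcal J$. Positive constants $c,C$ may depend on $\mathcal J$, on the orders, on the number $K$ introduced below, and on parameters declared to be fixed. They do not depend on $\epsilon$, $H$, or $f$, and $\epsilon$ is always small. We write $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

\subsection{Fractional Brownian motion}

Let $\hat g(\zeta)=\int g(y)e^{-\ii\zeta y}\dd y$ and
\[
w(\zeta)=w_H(\zeta)=C_H|\zeta|^{\frac12-H},\qquad C_H^2=H\Gamma(2H)\sin(\pi H)/\pi .
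\]
For piecewise smooth functions $g,h$ that decay exponentially together with their derivatives, one has (cf. \cite{PT} and \cite[Lemma 3.4]{FYLW})
\begin{equation}\label{iso}
\E\Big[\int g\dd B^H\,\overline{\int h\dd B^H}\Big]=\langle w\hat g,w\hat h\rangle_{L^2(\R)}.
\end{equation}
By scaling, for $r>0$,
\begin{equation}\label{scale}
\Big\|\frac{w}{r+|\zeta|}\Big\|\le Cr^{-H},\qquad \Big\|\frac{w^{-1}}{r+|\zeta|}\Big\|\le Cr^{H-1}.
\end{equation}
For $\Re z>0$, put $Z(z)=\int_0^\infty e^{-zy}\dd B^H(y)=z\int_0^\infty e^{-zy}B^H(y)\dd y$. Integrating the covariance of $B^H$ gives
\begin{equation}\label{covZ}
\E[Z(z)Z(z')]=\frac{\Gamma(2H+1)}2\,\frac{z^{1-2H}+(z')^{1-2H}}{z+z'}.
\end{equation}

\subsection{The source function}\label{s:class}

For $K\ge2$, let $\mathcal F_K$ be the set of real $f\in L^2(\R_+)$, extended by zero, for which there is $\beta\in[1,K]$ such that
\begin{equation}\label{class}
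\begin{gathered}
|\hat f(\omega)|\le K(1+|\omega|)^{-\beta},\qquad |\hat f(\omega)-\hat f(\omega')|\le K|\omega-\omega'|^{1/K}\quad\text{if }|\omega-\omega'|\le1,\\
\int_\omega^{\omega+K}|\hat f|^2\ge K^{-1}\omega^{-2\beta}\quad\text{if }\omega\ge K.
\end{gathered}
\end{equation}
Suppose, for example, that $f$ is piecewise smooth with compact support, and that the lowest derivative of its zero extension having a jump is of order $\beta-1\ge0$. Integration by parts gives $\hat f(\omega)=(\ii\omega)^{-\beta}(\sum_jc_je^{-\ii\omega t_j}+O(|\omega|^{-1}))$, where the $c_j$ are the jumps. Hence $f\in\mathcal F_K$ for large $K$. We set
\[
\theta=\frac{\pi\alpha}4,\qquad \kappa=\pi(\pi-2\theta)=\frac{\pi^2(2-\alpha)}2,\qquad a=a(H)=1+H+\frac{2\beta-1}\alpha .
\]

\subsection{Gaussian measures}

We use two standard facts.

\begin{lemma}[cf. \cite{Bog,Jan}]\label{l:gauss}
{\rm(i)} Let $\PP,\PP'$ be the laws of centered Gaussian processes indexed by a real Hilbert space, with covariance operators $\Sigma\ge c>0$ and $\Sigma^{1/2}(1+S)\Sigma^{1/2}$. Let $S$ be Hilbert--Schmidt with $\|S\|\le\frac12$, eigenvalues $s_j$, and orthonormal eigenvectors $e_j$. If $\eta_j$ is the value of the process at $\Sigma^{-1/2}e_j$, then
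\[
\log\frac{\mathrm d\PP'}{\mathrm d\PP}=\frac12\sum_j\Big(\frac{s_j}{1+s_j}\eta_j^2-\log(1+s_j)\Big).
\]
The Kullback--Leibler divergence of $\PP'$ from $\PP$ is at most $\frac12\|S\|_2^2$.

{\rm(ii)} Let $\xi,\xi'$ be jointly Gaussian centered vectors with largest canonical correlation $\rho$. The correlation between square integrable functions of $\xi$ and of $\xi'$ is at most $\rho$ in modulus, and at most $\rho^2$ if the functions are even.
\end{lemma}

\section{The direct problem}\label{s:direct}

In this section we determine which part of the noise $\dot B^H$ contributes to the boundary trace above the level $\epsilon$.

\subsection{The problem in the frequency domain}

Let $S_\theta=\{|\arg z|\le\theta\}\cup\{0\}$. With principal branches, define
\[
z(\omega)=\Big(\sum_{k=1}^n(\ii\omega)^{\alpha_k}\Big)^{1/2}.
\]
For $\Im\omega\le0$, every term of the sum has its argument between $0$ and $\alpha\arg(\ii\omega)$. Hence $z$ is holomorphic in the lower half-plane and maps its closure into $S_\theta$. On the real line, $z(-\omega)=\overline{z(\omega)}$, $|z'(\omega)|\le C(1+|\omega|^{\alpha_1/2-1})$, and
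\begin{equation}\label{zas}
z(\omega)=e^{\ii\theta}\omega^{\alpha/2}\big(1+O(\omega^{-c})\big),\qquad\omega\to+\infty.
\end{equation}
The boundary trace of the mild solution of \eqref{main} is given by \cite[Sections 3.3 and 4]{FYLW}
\begin{equation}\label{trace}
\hat u(0,\omega)=\hat f(\omega)X(z(\omega)),\qquad X(z)=\int g_z\dd B^H,\qquad g_z(y)=\frac{\sinh z(1-y)}{z\cosh z}\one_{(0,1)}(y).
\end{equation}
An integration by parts shows that
\begin{equation}\label{defN}
X(z)=\frac{N(z)}{\cosh z},\qquad N(z)=\int_0^1\cosh(z(1-y))B^H(y)\dd y .
\end{equation}
Fix $\theta'\in(\theta,\frac\pi2)$ and let $\mathcal O=S_{\theta'}\cup\{|z|\le1\}$. On $\mathcal O$ we have $|\cosh z|\ge ce^{|\Re z|}$, so $|X|\le C\max_{[0,1]}|B^H|$ there. In particular, \eqref{trace} defines $u(0,\cdot)\in L^2(\R_+)$ for every $f\in L^2(\R_+)$.

Let $k_z(\zeta)=(z+\ii\zeta)^{-1}$ be the Fourier transform of $e^{-zy}\one_{y>0}$. Note that $|k_z(\zeta)|\le C(|z|+|\zeta|)^{-1}$ for $z\in S_{\theta'}$.

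\begin{lemma}\label{l:green}
For $z\in\mathcal O$,
\[
|\hat g_z(\zeta)|\le\frac{C}{(1+|z|)(1+|z|+|\zeta|)},\qquad \|w\hat g_z\|\le C(1+|z|)^{-1-H}.
\]
For $z\in S_{\theta'}$ with $|z|\ge1$, we have $\|w(z\hat g_z-k_z)\|\le Ce^{-c|z|}$.
\end{lemma}

\begin{proof}
The $L^1$ norm of $g_z$ is at most $C(1+|z|)^{-2}$, and its total variation is at most $C(1+|z|)^{-1}$. This gives the first bound, and \eqref{scale} gives the second. The function $zg_z(y)-e^{-zy}$ equals $-(e^{-z(2-y)}+e^{-z(2+y)})/(1+e^{-2z})$ on $(0,1)$ and $-e^{-zy}$ on $(1,\infty)$. Its $L^1$ norm and total variation are $O(e^{-\Re z})$, which gives the last bound.
\end{proof}

Let $\mathcal K\subset L^2(\R,\mathrm d\omega/2\pi)$ be the Fourier image of $L^2(\R_+)$, and put $v_\omega=w\hat g_{\overline{z(\omega)}}$. Define the Hilbert--Schmidt operator $A:L^2(\R)\to\mathcal K$ by
\[
(Av)(\omega)=\hat f(\omega)\langle v,v_\omega\rangle,\qquad\text{so that}\qquad A^*\phi=\frac1{2\pi}\int_\R\phi(\omega)\overline{\hat f(\omega)}\,v_\omega\dd\omega .
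\]
The last integral makes sense for all $\phi\in L^2$, and it does not change when $\phi$ is projected onto $\mathcal K$.

Call $\phi$ Hermitian if $\phi(-\omega)=\overline{\phi(\omega)}$. The operators $A$ and $A^*$ preserve this property. For Hermitian $\phi\in\mathcal K$, let $Y_p(\phi)$ be the integral of the inverse Fourier transform of $\phi$ against $\mathrm dY_p$. By \eqref{iso}, this is a real centered Gaussian process with covariance operator
\[
\Sigma=AA^*+\epsilon^2 .
\]
We compute traces in the complex spaces, which does not change their values. Set
\[
U=\Sigma^{-1/2}A,\qquad \Pi=U^*U=A^*A(A^*A+\epsilon^2)^{-1},\qquad \mathfrak m(E)=\tr(\one_E\Pi),\quad E\subset\R.
\]
Then $0\le\Pi\le1$ and $\Pi\le\epsilon^{-2}A^*A$. One may think of $\Pi$ as the projection onto the visible modes. For multiplication by a function $q(\zeta)$,
\begin{equation}\label{mult}
\|UqU^*\|_2^2\le\|Uq\|_2^2=\int|q|^2\dd\mathfrak m .
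\end{equation}

\begin{lemma}\label{l:m}
We have $\mathrm d\mathfrak m\le C\big(|\zeta|/(1+|\zeta|)\big)^{1-2H}\dd\zeta$. Moreover, there are $c_0>0$ and $C_0>1$ such that, with $E_0=\{\zeta:|\log|\zeta||\le C_0L\}$,
\begin{equation}\label{tail}
\int_{\R\setminus E_0}e^{c_0|\log|\zeta||}\dd\mathfrak m\le\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
Every element of the range of $A^*$ has the form $w\hat g$ with $g\in L^2(0,1)$. Take $\chi\in C_c^\infty(\R)$ equal to $1$ on $[0,1]$. Then $2\pi\hat g=\hat\chi*\hat g$, and the Cauchy--Schwarz inequality gives $|\hat g(\zeta)|^2\le C(1+|\zeta|)^{2H-1}\|w\hat g\|^2$. The eigenfunctions of $\Pi$ with nonzero eigenvalues lie in this range, so Bessel's inequality proves the first claim.

By Lemma \ref{l:green} and $\Pi\le\epsilon^{-2}A^*A$, we also have $\mathrm d\mathfrak m\le C\epsilon^{-2}|\zeta|^{1-2H}(1+|\zeta|)^{-2}\dd\zeta$. This yields \eqref{tail} with $c_0=\dist(\mathcal J,\{0,1\})$ and $C_0=4/c_0$.
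\end{proof}

\subsection{Rational interpolation of the Green function}

For a bounded interval $I$ and $\nu\ge2$, let $z_1,z_2,\dots$ be the points of
\[
\mathcal Z(I,\nu)=\{e^{l/\nu\pm\ii\theta}:\ l\in\mathbb Z,\ l/\nu\in I\}.
\]
Let $b(z)=\prod_j(z-z_j)/(z+\bar z_j)$, and let $b_j$ be the same product without the $j$th factor. These functions have modulus one on the imaginary axis.

\begin{lemma}\label{l:bl}
We have $|b_j(z_j)|\ge e^{-\kappa\nu}\sin\theta$. If $z\in S_\theta$ and $I$ contains the interval with center $\log|z|$ and radius $\log\nu$, then $|b(z)|\le\nu^Ce^{-\kappa\nu}$.
\end{lemma}

\begin{proof}
For $z=e^{t+\ii\varphi}$ with $|\varphi|\le\theta$, we have $-\log|b(z)|=\sum_l\Gamma_\varphi(t-l/\nu)$, where
\[
\Gamma_\varphi(t)=\frac12\sum_\pm\log\Big(1+\frac{2\cos\varphi\cos\theta}{\cosh t-\cos(\theta\pm\varphi)}\Big)=\frac12\sum_\pm\log\frac{\cosh t+\cos(\theta\pm\varphi)}{\cosh t-\cos(\theta\pm\varphi)} .
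\]
This function is positive, even, decreasing in $|t|$, and at most $2\log\coth(|t|/2)$. For $0\le s\le\pi$,
\[
\int_\R\log\frac{\cosh t+\cos s}{\cosh t-\cos s}\dd t=\pi^2-2\pi s,
\]
since both sides vanish at $s=\pi/2$ and have derivative $-2\pi$. Hence $\int_\R\Gamma_\varphi=\kappa$ for every $\varphi$.

Under the assumption on $I$, monotonicity gives $-\log|b(z)|\ge2\nu\int_{1/\nu}^{\log\nu}\Gamma_\varphi\ge\kappa\nu-C\log\nu$. At $z=z_j$, the nodes of modulus different from $|z_j|$ contribute at most $\nu\int_\R\Gamma_\theta=\kappa\nu$, and the factor belonging to $\bar z_j$ has modulus $\sin\theta$.
\end{proof}

We first bound the number of visible modes from above.

\begin{lemma}\label{l:up}
Uniformly in $H$, we have $\tr\Pi\le(1+o(1))L^2/(\kappa a)$.
\end{lemma}

\begin{proof}
For every finite dimensional subspace $V\subset L^2(\R)$,
\begin{equation}\label{trV}
\tr\Pi\le\dim V+\frac1{2\pi\epsilon^2}\int_\R|\hat f(\omega)|^2\dist(v_\omega,V)^2\dd\omega .
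\end{equation}
By \eqref{class} and \eqref{zas},
\begin{equation}\label{energy}
\int_{|z(\omega)|\ge r}|\hat f(\omega)|^2|z(\omega)|^{-2-2H}\dd\omega\le Cr^{-2a},\qquad r\ge1 .
\end{equation}
Fix an integer $M$ and put $x_i=i/(Ma)$. The frequencies with $\log|z(\omega)|\ge x_ML$ contribute $O(1)$ to \eqref{trV}, whatever $V$ is. We build $V$ from one block for each of the remaining bands.

The set $\{z\in S_\theta:|z|\le e^{x_1L}\}$ is covered by $CL/M$ discs whose doubles lie in $\mathcal O$, with $C$ independent of $M$. The map $z\mapsto w\hat g_z$ is bounded and holomorphic on $\mathcal O$. We put into $V$ its first $\lceil2L\rceil$ Taylor coefficients at each center. This uses at most $CL^2/M$ dimensions and gives $\dist(v_\omega,V)\le C2^{-2L}\le C\epsilon$ on the first band.

For $1\le i<M$, define $\nu_i$ by $\kappa\nu_i=(1-ax_{i-1})L$, and let $I_i$ be $[x_iL,x_{i+1}L]$ enlarged by $\log\nu_i$ at each end. We put into $V$ the functions $wk_{z_j}$ with $z_j\in\mathcal Z(I_i,\nu_i)$. The rational function
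\[
\zeta\mapsto k_z(\zeta)\Big(1-\frac{b(z)}{b(-\ii\zeta)}\Big)
\]
vanishes at infinity, and its only possible poles are simple ones at $-\ii\zeta=z_j$. It is therefore a linear combination of the $k_{z_j}$, so that $\dist(wk_z,V)\le|b(z)|\,\|wk_z\|$. By Lemmas \ref{l:green} and \ref{l:bl},
\[
\dist(v_\omega,V)\le L^Ce^{-\kappa\nu_i}|z(\omega)|^{-1-H}\qquad\text{if }x_iL\le\log|z(\omega)|\le x_{i+1}L.
\]
By \eqref{energy}, this band contributes at most $L^Ce^{-2L/M}$ to the second term of \eqref{trV}.

Adding the dimensions, we obtain
\[
\tr\Pi\le\frac{CL^2}M+\frac{2L^2}{\kappa aM}\sum_{i=1}^{M-1}\Big(1-\frac{i-1}M\Big)+O(L\log L)\le\Big(\frac1{\kappa a}+\frac CM+o(1)\Big)L^2 .
\]
Since $M$ is arbitrary, the lemma follows.
\end{proof}

Next we construct visible modes at a prescribed range of scales.

\begin{lemma}\label{l:low}
Fix $0<x<x'$ and $\sigma,\delta>0$. There are a space $\mathcal V$ of rational functions with
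\[
\dim\mathcal V=\big(2\sigma(x'-x)/\kappa+o(1)\big)L^2
\]
and a linear map $\mathcal V\ni h\mapsto\phi_h\in\mathcal K$, both independent of $H$, with the following property. If $ax'+\sigma\le1-\delta$, $h\in\mathcal V$, and $\|wh\|=1$, then
\begin{gather}
\|A^*\phi_h-wh\|+\epsilon\|\phi_h\|\le\epsilon^c,\label{vis}\\
\int_{\log|\zeta|\notin[xL,x'L]}\big(1+|\log|\zeta||\big)|wh|^2\dd\zeta\le e^{-c\sqrt L}.\label{loc}
\end{gather}
The space $\mathcal V$ is spanned by its Hermitian elements, and $\phi_h$ is Hermitian if $h$ is.
\end{lemma}

\begin{proof}
Take $\kappa\nu=\sigma L$ and $I=[xL+\sqrt L,x'L-\sqrt L]$. Replace each node $e^{l/\nu\mp\ii\theta}$ of $\mathcal Z(I,\nu)$ by $z_j=\overline{z(\omega_j)}$, where $\omega_j=\pm e^{2l/(\alpha\nu)}$. By \eqref{zas}, the relative displacement is $O(\epsilon^c)$. Each of the $O(L^2)$ factors of $b_j(z_j)$ is thus multiplied by $1+O(L\epsilon^c)$, and the new nodes satisfy $|b_j(z_j)|\ge ce^{-\sigma L}$. Let $\mathcal V$ be the span of the $k_{z_j}$, and put $r_j=|z_j|$.

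Let $h=\sum_jh_jk_{z_j}$ with $\|wh\|=1$. Cauchy's formula gives
\[
\int_\R h(\zeta)\frac{b_j(-\ii\zeta)}{r_j-\ii\zeta}\dd\zeta=2\pi h_j\frac{b_j(z_j)}{r_j+z_j}.
\]
By \eqref{scale}, the left side is at most $Cr_j^{H-1}$ in modulus. Hence
\begin{equation}\label{coef}
|h_j|\le Cr_j^He^{\sigma L}.
\end{equation}

We now approximate $v_{\omega_j}$ by an element of the range of $A^*$. Let $\omega_j>0$, $d=\lceil L^2\rceil$, and $I_j=[\omega_j,(1+c)\omega_j]$. For small $c$, the map $\omega\mapsto v_\omega$ has a bounded holomorphic extension to $|\omega-\omega_j|\le2c\omega_j$. Its Taylor polynomial of degree $d$ therefore approximates it on $I_j$ within $C2^{-d}$. By Markov's inequality, a polynomial $Q$ of degree at most $d$ satisfies $|Q|\ge\frac12\max_{I_j}|Q|$ on a subinterval of length $|I_j|/(4d^2)$. This length exceeds $K$, so \eqref{class} gives
\[
|Q(\omega_j)|^2\le Cd^2\omega_j^{2\beta-1}\int_{I_j}|Q\hat f|^2\dd\omega .
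\]
By the Riesz representation theorem, there is $\phi_j\in L^2(I_j)$ such that
\[
\frac1{2\pi}\int\phi_j\overline{\hat f}\,Q\dd\omega=Q(\omega_j)\quad\text{for all such }Q,\qquad\|\phi_j\|\le CL^2r_j^{(2\beta-1)/\alpha}.
\]
Applying this to the Taylor polynomial and using Lemma \ref{l:green}, we get $\|z_jA^*\phi_j-wk_{z_j}\|\le e^{-cL^2}$. For the node $\bar z_j$ we use $\overline{\phi_j(-\omega)}$. Let $\phi_h$ be the projection of $\sum_jh_jz_j\phi_j$ onto $\mathcal K$. By \eqref{coef}, $\|A^*\phi_h-wh\|\le e^{-cL^2}$ and
\[
\|\phi_h\|\le CL^2e^{\sigma L}\sum_jr_j^a\le CL^4e^{(\sigma+ax')L}\le CL^4\epsilon^{\delta-1}.
\]
This proves \eqref{vis}.

Finally, the Takenaka--Malmquist functions
\[
e_j(\zeta)=\sqrt{\Re z_j/\pi}\;k_{z_j}(\zeta)\prod_{l<j}\frac{\ii\zeta-\bar z_l}{\ii\zeta+z_l}
\]
form an orthonormal basis of $\mathcal V$ in the unweighted space $L^2(\R)$. By \eqref{scale}, $|\langle h,e_j\rangle|\le\|e_j/w\|\le Cr_j^{H-1/2}$. Therefore
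\[
|w(\zeta)h(\zeta)|\le C\sum_j\frac{r_j^H|\zeta|^{1/2-H}}{r_j+|\zeta|}\le C|\zeta|^{-1/2}\sum_je^{-c_0|\log(|\zeta|/r_j)|}.
\]
Each $\log r_j$ lies within $o(1)$ of $I$, and \eqref{loc} follows.
\end{proof}

\subsection{The distribution of the visible modes}

Let $\Pi(\zeta,\eta)$ be the integral kernel of $\Pi$. Let $\mathfrak n_\epsilon$ be the image of the measure $L^{-2}|\Pi(\zeta,\eta)|^2\dd\zeta\dd\eta$ under the map $(\zeta,\eta)\mapsto L^{-1}(\log|\zeta|,\log|\eta|)$.

\begin{theorem}\label{t:szego}
Let $f\in\mathcal F_K$. As $\epsilon\to0$, the measures $\mathfrak n_\epsilon$ converge weakly to the measure $\frac2\kappa(1-ax)\dd x$ on the diagonal segment $\{(x,x):0<x<1/a\}$. In particular,
\begin{equation}\label{fisher}
L^{-4}\big\|U\one_{E_0}\log|\zeta|\,U^*\big\|_2^2\longrightarrow\frac1{6\kappa a^3}.
\end{equation}
Both statements remain true if the operators are formed with indices $H_\epsilon\to H$. The singular values $\mathfrak s_j$ of $A$ satisfy $-\log\mathfrak s_j\sim\sqrt{\kappa aj}$.
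\end{theorem}

\begin{proof}
Let $0<x<x'<1/a$, $0<\sigma<1-ax'$, and $E=\{xL\le\log|\zeta|\le x'L\}$. Take $\mathcal V$ from Lemma \ref{l:low}. Since $\|(1-\Pi)^{1/2}A^*\|\le\epsilon$, \eqref{vis} gives $\|(1-\Pi)^{1/2}v\|\le\epsilon^c$ for all unit vectors $v\in w\mathcal V$. Together with \eqref{loc}, this yields $\langle\one_E\Pi\one_Ev,v\rangle\ge1-o(1)$, uniformly in $v$. Hence $\|\one_E\Pi\one_E\|_2^2\ge(1-o(1))\dim\mathcal V$. Letting $\sigma$ increase to $1-ax'$, we find
\[
\liminf_{\epsilon\to0}\mathfrak n_\epsilon\big((x,x')^2\big)\ge\frac2\kappa(1-ax')(x'-x).
\]
On the other hand, Lemma \ref{l:up} bounds the total mass:
\[
\mathfrak n_\epsilon(\R^2)=L^{-2}\tr\Pi^2\le L^{-2}\tr\Pi\le\frac1{\kappa a}+o(1)=\frac2\kappa\int_0^{1/a}(1-ax)\dd x+o(1).
\]
Using fine partitions of $(0,1/a)$, we see that the diagonal squares carry all but an arbitrarily small part of the mass, in the stated proportions. This proves weak convergence.

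The left side of \eqref{fisher} is the integral of $xy$ over $[-C_0,C_0]^2$ against $\mathfrak n_\epsilon$. It tends to $\frac2\kappa\int_0^{1/a}x^2(1-ax)\dd x=1/(6\kappa a^3)$.

We have also shown that $\tr\Pi$ and $\tr\Pi^2$ are both asymptotic to $L^2/(\kappa a)$. The number of $\mathfrak s_j\ge\epsilon$ is the number of eigenvalues of $\Pi$ in $[\frac12,1]$, which differs from $\tr\Pi$ by at most $2\tr(\Pi-\Pi^2)=o(L^2)$. This gives the last claim.
\end{proof}

\section{The inverse problem}\label{s:inverse}

\subsection{Reconstruction with a known source function}

Let $\PP_H$ be the law of the data \eqref{data}, and put
\[
\mathcal I(H)=\frac P{3\kappa a^3}=\frac{2P}{3\pi^2(2-\alpha)}\Big(1+H+\frac{2\beta-1}\alpha\Big)^{-3}.
\]

\begin{theorem}\label{t:known}
Fix $P\ge1$ and a known $f\in\mathcal F_K$, and let $H$ be an interior point of $\mathcal J$. There are random variables $\Delta_\epsilon(H)\Rightarrow\mathcal N(0,\mathcal I(H))$ such that, under $\PP_H$,
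\begin{equation}\label{lan}
\log\frac{\mathrm d\PP_{H+t/L^2}}{\mathrm d\PP_H}=t\Delta_\epsilon(H)-\frac{t^2}2\mathcal I(H)+o_\PP(1),\qquad t\in\R .
\end{equation}
Every family of estimators $\hat H$ satisfies, for each $\delta>0$,
\begin{equation}\label{hajek}
\liminf_{\epsilon\to0}\sup_{|H'-H|<\delta}L^4\,\E_{H'}(\hat H-H')^2\ge\mathcal I(H)^{-1}.
\end{equation}
There is an estimator $\hat H$ such that $L^2(\hat H-H')\Rightarrow\mathcal N(0,\mathcal I(H)^{-1})$ under $\PP_{H'}$, $H'=H+t/L^2$, for all such $H$ and all $t\in\R$.
\end{theorem}

\begin{proof}
\emph{Step 1: the likelihood.} With $H'=H+t/L^2$,
\[
S:=\Sigma_H^{-1/2}\Sigma_{H'}\Sigma_H^{-1/2}-1=U\big(w_{H'}^2/w_H^2-1\big)U^* .
\]
On $E_0$, the function in parentheses equals $-2tL^{-2}\log|\zeta|+O(L^{-2})$. Elsewhere it is at most $Ce^{c_0|\log|\zeta||/2}$ in modulus. Put $D=-2L^{-2}U\one_{E_0}\log|\zeta|\,U^*$. By \eqref{mult}, \eqref{tail}, Lemma \ref{l:up}, and \eqref{fisher},
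\[
\|S-tD\|_2\le C/L,\qquad\|D\|\le2C_0/L,\qquad\frac P2\|D\|_2^2\to\mathcal I(H).
\]
For a real symmetric Hilbert--Schmidt operator $T$ with eigenvalues $t_j$ and eigenvectors $e_j$, let
\[
\mathcal Q(T)=\frac12\sum_{p=1}^P\sum_jt_j\big(Y_p(\Sigma_H^{-1/2}e_j)^2-1\big).
\]
Under $\PP_H$, this variable is linear in $T$, is centered, and has variance $\frac P2\|T\|_2^2$. Set $\Delta_\epsilon(H)=\mathcal Q(D)$. It is asymptotically normal by Lyapunov's theorem, because $\|D\|\to0$. Since $\|S\|\to0$ and $\|S\|_2$ is bounded, Lemma \ref{l:gauss}(i) shows that the left side of \eqref{lan} is $\mathcal Q(S)-\frac P4\|S\|_2^2+o_\PP(1)$. This proves \eqref{lan}. Inequality \eqref{hajek} is then H\'ajek's local asymptotic minimax theorem \cite[Theorem II.12.1]{IH}.

The same proof applies when the base point $H_\epsilon\to H$ and a bounded $t=t_\epsilon$ depend on $\epsilon$. In particular, $\PP_{H'}$ and $\PP_H$ are mutually contiguous. Write the likelihood ratio between $H$ and $H'+L^{-2}$ as a product through $H'$, and apply \eqref{lan} to all three ratios. This gives, under $\PP_H$,
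\begin{equation}\label{lin}
\Delta_\epsilon(H+t_\epsilon/L^2)=\Delta_\epsilon(H)-t_\epsilon\mathcal I(H)+o_\PP(1).
\end{equation}

\emph{Step 2: a preliminary estimator.} Apply Lemma \ref{l:low} with $\sigma=\delta=\frac14$, $x'=1/(2a(1))$, and $x=x'/2$. Its hypothesis then holds for every index in $\mathcal J$. Let $d=\dim\mathcal V$, and for $H'\in\mathcal J$ put
\[
Q(H')=\max\big\{Y_1(\phi_h)^2/\|w_{H'}h\|^2:\ h\in\mathcal V\setminus\{0\}\text{ Hermitian}\big\}.
\]
By \eqref{vis}, the variance of $Y_1(\phi_h)$ under $\PP_H$ is $(1+O(\epsilon^c))\|w_Hh\|^2$, uniformly in $h$. Thus $Q(H)$ is $1+O(\epsilon^c)$ times a chi-square variable with $d\asymp L^2$ degrees of freedom, and $\log(Q(H)/d)=O_\PP(1/L)$. By \eqref{loc},
\[
-\partial_{H'}\log\|w_{H'}h\|^2=\frac{2\int\log|\zeta|\,|w_{H'}h|^2\dd\zeta}{\|w_{H'}h\|^2}+O(1)\in[cL,CL].
\]
So the difference quotients of $\log Q$ lie in $[cL,CL]$. Let $\tilde H$ minimize $|\log(Q(H')/d)|$ over the grid $\mathcal J\cap L^{-2}\mathbb Z$. Then $\tilde H-H=O_\PP(L^{-2})$.

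\emph{Step 3: the correction.} Following Le Cam (see \cite[Section 5.7]{vdV}), set
\[
\hat H=\tilde H+\frac{\Delta_\epsilon(\tilde H)}{L^2\,\mathcal I(\tilde H)} .
\]
With probability as close to one as we wish, $\tilde H$ is one of a bounded number of grid points at distance $O(L^{-2})$ from $H$. Hence \eqref{lin} may be used at $\tilde H$, and $L^2(\hat H-H)=\Delta_\epsilon(H)/\mathcal I(H)+o_\PP(1)$. Le Cam's third lemma completes the proof.
\end{proof}

\subsection{Reconstruction with an unknown source function}

Now let $P=2$. In this subsection, $N$, $X$, $Z$, and $\hat u=\hat u(0,\cdot)$ denote the vectors in $\mathbb C^2$ formed from the two paths, and $|\cdot|$ is the Euclidean norm.

\begin{theorem}\label{t:unknown}
Fix $K\ge2$, $\delta\in(0,\frac14)$, and $\omega_0\in\R$. There are estimators, which use neither $f$ nor $\beta$, with the following properties, uniformly in $f\in\mathcal F_K$ and $H\in\mathcal J$.
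\begin{itemize}
\item[(i)] The error in $H$ is $O_\PP(L^{-1/2+\delta})$, and the error in $|\hat f(\omega_0)|$ is $O_\PP(L^{-1/2+\delta}\log L)$.
\item[(ii)] The error in $H$ is $O_\PP(L^{-1/2})$ if $|H-\frac12|\ge\delta$.
\end{itemize}
\end{theorem}

We prepare the proof with three lemmas. We say that an event is likely if its probability tends to one, uniformly in $f$ and $H$. Put
\[
R=L^{1-\delta},\qquad J=L^{1-2\delta},\qquad\tau=e^{-R\log^2L},\qquad\gamma=\tfrac12\min\big\{\tfrac1K,\tfrac{\alpha_1}2,\tfrac14\big\},
\]
and note that $\tau=e^{-o(L)}$. From the data we form $\tilde u(\omega)=\int_0^\infty e^{-(\epsilon+\ii\omega)t}\dd Y(t)\in\mathbb C^2$.

\begin{lemma}\label{l:likely}
It is likely that
\[
\sup_{|\omega|\le1/\epsilon}|\tilde u(\omega)-\hat u(\omega)|\le\epsilon^\gamma,\qquad |N(z)|,|N'(z)|\le Le^{|\Re z|}\ \text{ on }\mathbb C,\qquad\min_{|z|\le R}|N(z)|\ge\tau .
\]
\end{lemma}

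\begin{proof}
By Cauchy's estimate on $\mathcal O$, the function $X$ is Lipschitz on $S_\theta$. Hence $\hat u$ is bounded and H\"older continuous of order $2\gamma$, with norm $O_\PP(1)$. The signal part of $\tilde u$ is the Poisson integral of $\hat u$ at height $\epsilon$, and so differs from $\hat u$ by $O_\PP(\epsilon^{2\gamma})$. The noise part is Gaussian with variance $O(\epsilon)$, and its derivative has variance $O(1/\epsilon)$. Its supremum over an interval of length $\epsilon$ thus has eighth moment $O(\epsilon^4)$. Summing over $O(\epsilon^{-2})$ intervals, we see that its supremum over $|\omega|\le1/\epsilon$ is $O_\PP(\epsilon^{1/4})$. This proves the first claim. The second is clear from \eqref{defN}.

For the third claim, we may assume $|N_1(0)|\ge1/L$. By Jensen's formula, $N_1$ has at most $CR$ zeros in $|z|<2R$. Divide $N_1$ by the Blaschke product of this disc and apply Harnack's inequality. We get $|N_1(z)|\ge e^{-CR\log L}\ge\tau$ at every point of $|z|\le R$ whose distance from the zeros is at least $L^{-7}$.

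Near the zeros we use $N_2(z)=\int h\dd B_2^H$, where $h(y)=z^{-1}\sinh(z(1-y))\one_{(0,1)}(y)$. For $z=x+\ii x'$,
\[
\|h\|^2=\frac1{2|z|^2}\Big(\frac{\sinh2x}{2x}-\frac{\sin2x'}{2x'}\Big)\ge\frac{ce^{2|x|}}{(1+|z|)^3},\qquad|\hat h(\zeta)|\le\frac{Ce^{|x|}}{1+|\zeta|}.
\]
Since $2\pi\|h\|^2\le\|w\hat h\|\,\|\hat h/w\|$, the standard deviation of $N_2(z)$ is at least $c(1+|z|)^{-3}e^{|\Re z|}$. Condition on $N_1$. At each of the above zeros, the event $|N_2(z)|\le L^{-5}e^{|\Re z|}$ has probability at most $CL^{-2}$, so it is likely that none of these events occurs. The bound on $N'$ then gives $|N_2|\ge L^{-5}/2$ within distance $L^{-7}$ of the zeros.
\end{proof}

Call a pair $F=(F_1,F_2)$ of even entire functions \emph{admissible} if $|F(z)|\le Le^{|z|}$ on $\mathbb C$, $|F(z)|\ge\tau$ for $|z|\le R$, and
\[
|F_1(z(\omega))\tilde u_2(\omega)-F_2(z(\omega))\tilde u_1(\omega)|\le\epsilon^{\gamma/2},\qquad K\le\omega\le2K .
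\]
This notion depends only on the data. The first two conditions define a compact metrizable set, and the third is closed jointly in $F$ and $\tilde u$. We can therefore choose an admissible $F$ measurably whenever one exists. Since $N_1\hat u_2=N_2\hat u_1$, the pair $N$ is admissible on the event of Lemma \ref{l:likely}. The next lemma shows that $\log|F|$ reproduces $\log|N|$ up to a polynomial of bounded degree.

\begin{lemma}\label{l:harm}
On the event of Lemma \ref{l:likely}, let $F$ be admissible and put $\Psi=\log|F|-\log|N|$. There is a polynomial $Q$ of degree at most $m=\lceil2/\delta\rceil$ such that $|\Psi(\ii Jt)-Q(t)|\le C/L$ for $0\le t\le2$. Moreover, $|\Psi(z(\omega_0))-\Psi(0)|\le CL^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\mathcal W=F_1N_2-F_2N_1$, so that $|\mathcal W(z)|\le L^2e^{2|z|}$. By \eqref{trace}, $|\hat f(\omega)\mathcal W(z(\omega))|\le C\epsilon^{\gamma/2}$ on $[K,2K]$. By \eqref{class}, $|\hat f|\ge c$ on one of finitely many fixed subintervals. The two-constants theorem, applied in a fixed disc slit along the corresponding arc, gives $|\mathcal W|\le e^{-c_1L}$ on $|z|\le1$ for some $c_1>0$. Now apply the three-circles theorem with radii $1$, $R$, and $c_1\delta L/4$. The weight of the inner circle tends to $\delta$, and so
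\[
|\mathcal W(z)|\le e^{-c_1\delta L/3},\qquad|z|\le R .
\]

Let $|z_0|\le R/2$ and suppose, by symmetry, that $|N_1(z_0)|\ge|N_2(z_0)|$. On the disc $|z-z_0|\le\tau^3$ we have $|N_1|\ge\tau/3$ and $|N_2/N_1|\le2$. From $F_2=(F_1N_2-\mathcal W)/N_1$ and $|F|\ge\tau$, we get $|F_1|\ge\tau/4$ there. Hence $F_2/F_1-N_2/N_1=O(e^{-cL})$ on this disc. By Cauchy's estimate, the derivatives of the two quotients at $z_0$ are $O(\tau^{-3})$ and differ by $O(e^{-cL})$. Since
\[
\Delta\log|N|=\frac{2|(N_2/N_1)'|^2}{(1+|N_2/N_1|^2)^2},
\]
and likewise for $F$, we conclude that $|\Delta\Psi|\le e^{-cL}$ on $|z|\le R/2$.

Thus $\Psi=\Psi_0+O(e^{-cL})$ on this disc, where $\Psi_0$ is the harmonic function with the same boundary values. The function $\Psi_0$ is even, and $|\Psi_0|\le L$. Its Taylor polynomial of degree $m$ approximates it on $|z|\le2J$ within $CL(4J/R)^{m+1}\le C/L$, which proves the first claim. The linear term vanishes, so $|\Psi_0(z(\omega_0))-\Psi_0(0)|\le CL/R^2\le CL^{-1/2}$.
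\end{proof}

Let $G$ be a standard Gaussian vector in $\R^2$, and put
\[
M_H(\mu)=\E\log|G|+\log(\sqrt\pi\,C_H)-(H+\tfrac12)\log\mu .
\]

\begin{lemma}\label{l:avg}
For every fixed $\psi\in C[1,2]$,
\[
\int_1^2\psi(t)\big(\log|N(\ii Jt)|-M_H(Jt)\big)\dd t=O_\PP(J^{-1/2}).
\]
\end{lemma}

\begin{proof}
We have $\mu N_p(\ii\mu)=\int h_\mu\dd B_p^H$ with $h_\mu(y)=\sin(\mu(1-y))\one_{(0,1)}(y)$. Since $|\hat h_\mu(\zeta)|\le C/||\zeta|-\mu|$,
\[
\Big\|\Big(\frac w{w(\mu)}-1\Big)\hat h_\mu\Big\|^2\le\frac C\mu\int_0^\infty\Big(\frac{x^{1/2-H}-1}{x-1}\Big)^2\dd x\le\frac C\mu .
\]
By \eqref{iso} and Parseval's identity, for $\mu,\mu'\in[J,2J]$,
\[
\frac{\mu\mu'\,\E[N_p(\ii\mu)N_p(\ii\mu')]}{\pi w(\mu)w(\mu')}=\frac{\sin(\mu-\mu')}{\mu-\mu'}+O(J^{-1/2}).
\]
Taking $\mu=\mu'$ gives $\E\log|N(\ii\mu)|=M_H(\mu)+O(J^{-1/2})$. By Lemma \ref{l:gauss}(ii), the covariance of $\log|N(\ii\mu)|$ and $\log|N(\ii\mu')|$ is at most $C(1+|\mu-\mu'|)^{-2}+C/J$ in modulus. The integral therefore has variance $O(1/J)$.
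\end{proof}

\begin{proof}[Proof of Theorem \ref{t:unknown}]
(i) The functions $1,t,\dots,t^m,\log t$ are linearly independent on $[1,2]$. We can thus fix $\psi_0,\psi_1\in C[1,2]$ with
\[
\int\psi_0Q=Q(0),\qquad\int\psi_1Q=0\quad\text{if }\deg Q\le m,\qquad\int\psi_1(t)\log t\dd t=1 .
\]
Choose an admissible $F$ and set
\[
\check H=-\frac12-\int_1^2\psi_1(t)\log|F(\ii Jt)|\dd t,\qquad
\check\Psi=\int_1^2\psi_0(t)\big(\log|F(\ii Jt)|-M_{\check H}(Jt)\big)\dd t .
\]
The estimators may be given any value when these expressions are undefined. Lemmas \ref{l:harm} and \ref{l:avg} give $\check H-H=O_\PP(J^{-1/2})$, and then $\check\Psi-\Psi(z_0)=O_\PP(J^{-1/2}\log L)$ for $z_0=z(\omega_0)$. We estimate $|\hat f(\omega_0)|$ by
\[
\frac{|\tilde u(\omega_0)\cosh z_0|}{|F(z_0)|}\,e^{\check\Psi}=\frac{|\tilde u(\omega_0)\cosh z_0|}{|N(z_0)|}\,e^{\check\Psi-\Psi(z_0)}.
\]
By Lemma \ref{l:likely}, the fraction on the right is likely to be $|\hat f(\omega_0)|+O(\epsilon^\gamma/\tau)$. As $J^{-1/2}=L^{-1/2+\delta}$, this proves (i).

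(ii) We use the high frequencies. For $\xi\in\mathbb C^2\setminus\{0\}$, let $\Phi(\xi)=2|\Im(\xi_1\bar\xi_2)|/|\xi|^2$. This function is invariant under multiplication by complex scalars and is Lipschitz on the unit sphere. Put $j_0=\lfloor\gamma L/(6K+12)\rfloor$. For $j_0\le j<2j_0$, let $\tilde\omega_j$ maximize $|\tilde u|$ on $I_j=[e^j,e^j+K]$, and define
\[
\bar\Phi=\frac1{j_0}\sum_j\Phi(\tilde u(\tilde\omega_j)),\qquad z_j=e^{\alpha j/2+\ii\theta},\qquad\Xi_j=|z_j|^HZ(z_j).
\]
By \eqref{covZ}, $(\Xi_j)$ is a stationary Gaussian sequence with exponentially decaying covariances. Each of the two components of $\Xi_j$ has
\[
\rho:=\frac{|\E\,\Xi_{j,p}^2|}{\E|\Xi_{j,p}|^2}=\frac{\cos\theta}{\cos((2H-1)\theta)}<1 .
\]
Thus $\Xi_j$ is nondegenerate in $\R^4$, and it is likely that $|\Xi_j|\ge1/L$ for all $j$.

On a disc of radius $c|z_j|$ about $z_j$, the holomorphic functions $zX(z)-Z(z)$ and $|z_j|^HZ(z)$ have second moments $O(e^{-c|z_j|})$ and $O(1)$, by Lemma \ref{l:green} and \eqref{scale}. By the mean value inequality, the same bounds hold for their suprema over a smaller disc. Moreover, $|z(\omega)/z_j-1|\le\epsilon^c$ on $I_j$ by \eqref{zas}. Cauchy's estimate and Chebyshev's inequality show that it is likely that
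\[
\hat u(\omega)=\frac{\hat f(\omega)}{z(\omega)|z_j|^H}\big(\Xi_j+O(\epsilon^c)\big)\qquad\text{for all }j\text{ and all }\omega\in I_j .
\]
By \eqref{class}, we then have $\max_{I_j}|\hat u|\ge ce^{-(K+2)j}/L\ge c\epsilon^{\gamma/3}/L$. Lemma \ref{l:likely} now gives $|\hat u(\tilde\omega_j)|\ge\epsilon^{\gamma/2}$ and $\Phi(\tilde u(\tilde\omega_j))=\Phi(\Xi_j)+O(\epsilon^c)$. By Lemma \ref{l:gauss}(ii),
\[
\bar\Phi=\E\,\Phi(\Xi_j)+O_\PP(L^{-1/2}).
\]

Up to a complex scalar, $\Xi_j$ has the law of $\sqrt{1+\rho}\,G+\ii\sqrt{1-\rho}\,G'$, with $G,G'$ independent standard Gaussian vectors in $\R^2$. The variable $x=(|G|^2-|G'|^2)/(|G|^2+|G'|^2)$ is uniform on $[-1,1]$ and independent of the uniform angle $\varphi$ between $G$ and $G'$. Hence
\[
\E\,\Phi(\Xi_j)=\E\frac{\sqrt{1-\rho^2}\sqrt{1-x^2}\,|\sin\varphi|}{1+\rho x}=\frac{\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}} .
\]
This is a smooth decreasing function of $|H-\frac12|\in(0,\frac12)$ with nonvanishing derivative. Inverting it at $\bar\Phi$ gives $|H-\frac12|$ with error $O_\PP(L^{-1/2})$ when $|H-\frac12|\ge\delta$. The sign of $H-\frac12$ is likely to be that of $\check H-\frac12$.
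\end{proof}

The symmetry of $\rho$ under $H\mapsto1-H$ is not a defect of the statistic $\Phi$. By \eqref{covZ}, the process $z^{2H-1}Z(z)$ has, up to a constant factor, the law of $Z(z)$ for the index $1-H$. This is the Laplace transform version of a relation between $B^H$ and $B^{1-H}$ found in \cite{Jost}. On the half-line, where $X(z)=Z(z)/z$, the pairs $(H,\hat f)$ and $(1-H,c\,z^{1-2H}\hat f)$ therefore produce boundary data with the same law. It is the reflection at $x=1$ that separates a persistent source from an antipersistent one.

\subsection{Instability}

We now show that the exponent $\frac12$ in Theorem \ref{t:unknown} cannot be improved by any method.

\begin{theorem}\label{t:lower}
Let $H_0$ be an interior point of $\mathcal J$ and let $f_0\in\mathcal F_{K_0}$. There are $K\ge K_0$ and $c>0$ with the following property. For all small $\epsilon$ and all $P\ge1$, with $t=c(PL)^{-1/2}$, there are $f_1,f_2\in\mathcal F_K$ such that
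\[
|\hat f_2(\omega)|\ge(1+t)|\hat f_0(\omega)|\qquad\text{for }|\omega|\le L,
\]
and the laws of the data \eqref{data} under $(H_0-t,f_1)$ and under $(H_0,f_2)$ are both within total variation distance $\frac12$ of the law under $(H_0,f_0)$.
\end{theorem}

Consequently, every estimator of $H$ makes an error of at least $t/2$ with probability at least $\frac14$ under one of these parameters. The same is true for $|\hat f(\omega)|$ with the error $t|\hat f_0(\omega)|/2$, even if $H=H_0$ is known.

The proof uses a function that behaves like $\log z$ for $|z|\gg L$ and is almost even for $|z|\lesssim L$. The first property lets it compensate for a change of $H$. The second makes it compatible with the reflection at $x=1$.

\begin{lemma}\label{l:ell}
Let $m\ge2L/\cos\theta$ be an integer and let $\Lambda=24m$. There is an entire function $\ell=\ell_\Lambda$, real on $\R$, with the following properties.
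\begin{itemize}
\item[(i)] For $\Re z\ge0$, with an absolute constant $C$,
\[
|\ell(z)-\log z|\le\frac{C\Lambda}{|z|},\qquad|\ell(z)-\log(\Lambda+|z|)|\le C,\qquad|\ell'(z)|\le\frac C{\Lambda+|z|}.
\]
\item[(ii)] There is an operator $\mathcal B$ on $L^2(\R)$ with $\|\mathcal B\|\le C$ and $\|\one_{E_0}\mathcal B\|_2^2\le CL$ such that
\[
\big\|\big(\ell(z)-\ell(-\ii\zeta)-\mathcal B\big)w\hat g_z\big\|\le C\epsilon^2\qquad\text{for all }z\in S_\theta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
We use a cutoff of Ehrenpreis type (cf. \cite[Section 1.4]{Hor}). Let $\chi$ be the convolution of $\one_{[-3/8,3/8]}$ with $m$ copies of the uniform probability density on $[-\frac1{8m},\frac1{8m}]$. It is even, equals $1$ near $0$, is supported in $[-\frac12,\frac12]$, and satisfies $|\chi^{(j)}|\le(8m)^j$ for $j\le2$. Moreover,
\begin{equation}\label{ehr}
\Big|\int e^{-zs}\chi(s)\dd s\Big|\le e^{|\Re z|/2}\big(8m/|z|\big)^m .
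\end{equation}
Let $\psi$ be the characteristic function of a fixed smooth even probability density supported in $\{2\le|\eta|\le3\}$. Put $\varphi(s)=\chi(s)\psi(\Lambda s)$, and define $\ell$ up to a constant by
\[
\ell'(z)=\int_0^{1/2}e^{-zs}\varphi(s)\dd s .
\]
We have $\varphi(0)=1$, $\varphi'(0)=0$, $\|\varphi\|_{L^1}\le C/\Lambda$, and $\|\varphi''\|_{L^1}\le C\Lambda$. Hence $|\ell'(z)|\le C/\Lambda$ and $|\ell'(z)-1/z|\le C\Lambda/|z|^2$ for $\Re z\ge0$. Choosing the constant so that $\ell(z)-\log z\to0$ as $z\to+\infty$, we obtain (i).

Next, $\ell'(z)+\ell'(-z)=\int_\R e^{-zs}\varphi(s)\dd s$. Let $z\in S_\theta$. If $|z|\le\Lambda$, this integral is an average of the integrals in \eqref{ehr} at the points $z-\ii\Lambda\eta$, which have modulus at least $\Lambda$. It is then at most $3^{-m}e^{\Re z/2}$ in modulus. If $|z|\ge\Lambda$, it is at most $e^{\Re z/2}\le e^{-12m\cos\theta}e^{\Re z}$. Integrating from $0$ to $z$ gives
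\begin{equation}\label{even}
|\ell(z)-\ell(-z)|\le\epsilon^2|z|e^{\Re z},\qquad z\in S_\theta .
\end{equation}

Write $q=-\ii\zeta$. The divided difference of $\ell$ is
\[
\ell[z,q]:=\frac{\ell(z)-\ell(q)}{z-q}=\int_0^{1/2}e^{-zy}\varphi_q(y)\dd y,\qquad\varphi_q(y)=\int_y^{1/2}e^{-q(s-y)}\frac{\varphi(s)}s\dd s,
\]
and $\varphi_q\in L^2(0,\frac12)$. For $g\in L^2(0,1)$, set
\[
\mathcal Rg(\zeta)=\int_0^{1/2}g(y)\varphi_q(y)\dd y=\frac1{2\pi}\int_\R\ell[-\ii\eta,q]\,\hat g(\eta)\dd\eta .
\]
For $e_z(y)=e^{-zy}\one_{(0,1)}(y)$ and any $z\in\mathbb C$, we have $\hat e_z(\zeta)=(1-e^{q-z})/(z-q)$. Therefore
\[
(\ell(z)-\ell(q))\,e^z\hat e_z=(e^z-e^q)\,\mathcal Re_z .
\]
Subtract the same identity with $-z$ in place of $z$. Since $2z\cosh z\,g_z=e^ze_z-e^{-z}e_{-z}$ and $2z\cosh z\,g_z(1-\cdot)=e_{-z}-e_z$, we get
\begin{equation}\label{inter}
(\ell(z)-\ell(q))\hat g_z=\mathcal Rg_z+e^q\,\mathcal R\big(g_z(1-\cdot)\big)-\frac{\ell(z)-\ell(-z)}{2z\cosh z}\,e^{-z}\hat e_{-z}.
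\end{equation}
For $z\in S_\theta$, the function $e^{-z}e_{-z}$ has $L^1$ norm and total variation at most $C$. By \eqref{even}, the last term of \eqref{inter} is $O(\epsilon^2/(1+|\zeta|))$. Multiplying by $w$, we obtain the inequality in (ii) for the operator with kernel
\[
\mathcal B(\zeta,\eta)=\frac{w(\zeta)}{2\pi w(\eta)}\Big(\ell[-\ii\eta,-\ii\zeta]+e^{\ii(\eta-\zeta)}\ell[\ii\eta,-\ii\zeta]\Big).
\]
By (i), $|\ell[\pm\ii\eta,-\ii\zeta]|\le C(1+|\log|\zeta/\eta||)/(|\zeta|+|\eta|)$. Here we use the bound on $\ell'$ if the two points are closer than $(|\zeta|+|\eta|)/2$, and the second bound in (i) otherwise. Since $|\frac12-H|<\frac12$, it follows that
\[
|\zeta\eta|^{1/2}|\mathcal B(\zeta,\eta)|\le Ce^{-c|\log|\zeta|-\log|\eta||}.
\]
The left side is the modulus of the kernel of $\mathcal B$ in logarithmic variables. Schur's test gives $\|\mathcal B\|\le C$, and integration gives $\|\one_{E_0}\mathcal B\|_2^2\le CL$.
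\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Take $m=\lceil2L/\cos\theta\rceil$ in Lemma \ref{l:ell}. For $0\le s\le L^{-1/2}$, define
\[
H^{(s)}=H_0-s,\qquad\hat f^{(s)}(\omega)=\frac{C_{H_0}}{C_{H_0-s}}\,e^{-s\ell(z(\omega))}\hat f_0(\omega).
\]
The multiplier is Hermitian, and it is bounded and holomorphic in the lower half-plane. So $f^{(s)}$ is real and supported in $\R_+$. By Lemma \ref{l:ell}(i) and $\Lambda^s\to1$, the multiplier is uniformly H\"older continuous on $\R$, and its modulus is uniformly comparable to $(1+|\omega|)^{-\alpha s/2}$. Hence $f^{(s)}\in\mathcal F_K$, with exponent $\beta+\alpha s/2$, for some $K$ independent of $s$ and $\epsilon$.

Let $A,\Sigma,U,\mathfrak m$ correspond to $(H^{(s)},f^{(s)})$, and let a dot denote $\partial_s$. By Lemma \ref{l:green} and dominated convergence, $A$ is continuously differentiable in the Hilbert--Schmidt norm. Differentiation multiplies the integrand in the formula for $A^*$ by $\log|\zeta|-\ell(\overline{z(\omega)})$. Lemma \ref{l:ell}(ii) therefore gives
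\[
-\dot A^*=\big(\ell(-\ii\zeta)-\log|\zeta|+\mathcal B\big)A^*+\mathcal E,\qquad\|\mathcal E\|_2\le C\epsilon^2 .
\]
With $r(\zeta)=\Re\,\ell(-\ii\zeta)-\log|\zeta|$, we obtain
\[
-\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}=U(2r+\mathcal B+\mathcal B^*)U^*+U\mathcal E\Sigma^{-1/2}+\Sigma^{-1/2}\mathcal E^*U^* .
\]
The last two terms have Hilbert--Schmidt norm $O(\epsilon)$. By Lemma \ref{l:ell}(i), $|r(\zeta)|\le C\log(1+\Lambda/|\zeta|)$. Thus \eqref{mult} and Lemma \ref{l:m} give
\[
\|UrU^*\|_2^2\le C\Lambda,\qquad\|U\mathcal BU^*\|_2\le\|\one_{E_0}\mathcal B\|_2+\mathfrak m(\R\setminus E_0)^{1/2}\|\mathcal B\|\le C\sqrt L .
\]
Altogether,
\begin{equation}\label{speed}
\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_2\le C\sqrt L .
\end{equation}

Let $S=\Sigma_0^{-1/2}\Sigma\,\Sigma_0^{-1/2}-1$, where $\Sigma_0$ is the value at $s=0$. By \eqref{speed}, $\|\dot S\|_2\le C\sqrt L\,(1+\|S\|_2)$, and so $\|S\|_2\le e^{Cs\sqrt L}-1$. At $s=t=c(PL)^{-1/2}$ with $c$ small, this is at most $1/(2\sqrt P)$. By Lemma \ref{l:gauss}(i), the Kullback--Leibler divergence for $P$ paths is then at most $\frac18$. Pinsker's inequality proves the claim for $f_1=f^{(t)}$.

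To construct $f_2$, keep $H=H_0$ and multiply $\hat f_0$ by $\exp\big(s(\ell_{M\Lambda}-\ell_\Lambda)(z(\omega))\big)$, where $M$ is a fixed integer. The exponent is bounded in the lower half-plane, so these functions again lie in a fixed class $\mathcal F_K$. Apply Lemma \ref{l:ell} to $\ell_{M\Lambda}$ and to $\ell_\Lambda$, and subtract. The two terms $\log|\zeta|$ cancel, and \eqref{speed} follows as before. The total variation bound thus holds after decreasing $c$. Finally, $|z(\omega)|\le\Lambda$ for $|\omega|\le L$, and there $\Re(\ell_{M\Lambda}-\ell_\Lambda)\ge\log(M/2)-2C$ with the absolute constant of Lemma \ref{l:ell}(i). This is at least $1$ if $M$ is large.
\end{proof}

\section{Examples}\label{s:ex}

The experiments in \cite{FYLW} use three source functions on $[0,4\pi]$. After extension by zero, $\sin(t)e^{-t/6}$ and $\sin(t)\cos(2t)$ have $\beta=2$, and the step function has $\beta=1$. For $H=\frac12$ and $P=1$, Theorem \ref{t:known} gives the following limiting standard deviations $(3\kappa a^3)^{1/2}$ of $L^2(\hat H-H)$:
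\[
\begin{array}{c|cc}
 & \alpha=0.3 & \alpha=1.5\\ \hline
\beta=2 & 195.6 & 17.8\\
\beta=1 & 53.3 & 8.7
\end{array}
\]
The lower orders do not enter, so the pairs $(0.3,1.5)$ and $(1.1,1.5)$ give the same value. A rougher source function and a larger leading order both make $H$ easier to find, whereas the reconstructions of $|f|$ reported in \cite{FYLW} improve for smaller orders. These numbers are limits as $\epsilon\to0$, and we make no claim about their accuracy at moderate noise levels.

\section{Conclusion}\label{s:con}

A boundary trace at noise level $\epsilon$ contains about $L^2/(\kappa a)$ modes of the random source. When $f$ is known, they determine the Hurst index at the rate $L^{-2}$, with an explicit optimal variance. When $f$ is unknown, a change of the temporal factor absorbs most of the effect of a change of $H$, and the optimal exponent drops from $2$ to $\frac12$. The same exponent governs the recovery of $|\hat f(\omega)|$ from a fixed number $P\ge2$ of paths.

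Several questions are left open. For unknown $f$, our upper and lower bounds differ by a factor $L^\delta$ at $H=\frac12$ and for $|\hat f(\omega)|$, and we have no upper bound for a single path. The case $\alpha_n=2$, which \cite{FYLW} allows, is not covered: there $\kappa=0$, and the curve $z(\omega)$ is no longer contained in a sector $S_\theta$ with $\theta<\frac\pi2$.

\begin{thebibliography}{99}

\bibitem{AGKLS} F. Aurzada, F. Gao, T. K\"uhn, W. V. Li, and Q.-M. Shao, Small deviations for a family of smooth Gaussian processes, arXiv:1009.5580.

\bibitem{Bog} V. I. Bogachev, Gaussian Measures, American Mathematical Society, 1998.

\bibitem{BF} A. Brouste and M. Fukasawa, Local asymptotic normality property for fractional Gaussian noise under high-frequency observations, Ann. Statist., 46 (2018), 2045--2061.

\bibitem{CK} P. Chigansky and M. Kleptsyna, Estimation of the Hurst parameter from continuous noisy data, Electron. J. Stat., 17 (2023), 2343--2385.

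\bibitem{FLW} X. Feng, P. Li, and X. Wang, An inverse random source problem for the time fractional diffusion equation driven by a fractional Brownian motion, Inverse Problems, 36 (2020), 045008.

\bibitem{FYLW} X. Feng, Q. Yao, P. Li, and X. Wang, An inverse source problem for the stochastic multi-term time-fractional diffusion-wave equation, arXiv:2311.01170.

\bibitem{GYZ} L. Gao, Y. Ye, and T. Zhou, An inverse random source problem for the Moore--Gibson--Thompson equation driven by fractional Brownian motion, arXiv:2609.08643.

\bibitem{GH} A. Gloter and M. Hoffmann, Estimation of the Hurst parameter from discrete noisy data, Ann. Statist., 35 (2007), 1947--1974.

\bibitem{GLWX} Y. Gong, P. Li, X. Wang, and X. Xu, Numerical solution of an inverse random source problem for the time fractional diffusion equation via PhaseLift, Inverse Problems, 37 (2021), 045001.

\bibitem{Hor} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, Springer, 1983.

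\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii, Statistical Estimation: Asymptotic Theory, Springer, 1981.

\bibitem{JK} J. Janno and Y. Kian, Inverse source problem with a posteriori boundary measurement for fractional diffusion equations, arXiv:2207.06468.

\bibitem{Jan} S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

\bibitem{Jost} C. Jost, Transformation formulas for fractional Brownian motion, Stochastic Process. Appl., 116 (2006), 1341--1357.

\bibitem{Lap} A. A. Laptev, Spectral asymptotic behavior of a class of integral operators, Math. Notes, 16 (1974), 1038--1043.

\bibitem{LLZ} M. Lassas, Z. Li, and Z. Zhang, Well-posedness of the stochastic time-fractional diffusion and wave equations and inverse random source problems, arXiv:2212.14303.

\bibitem{MH} P. Mickan and T. Hohage, H\"older-logarithmic stability and convergence rates for an inverse random source problem, arXiv:2602.20822.

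\bibitem{New} D. J. Newman, Rational approximation to $|x|$, Michigan Math. J., 11 (1964), 11--14.

\bibitem{ND} D. Nie and W. Deng, An inverse random source problem for the time-space fractional diffusion equation driven by fractional Brownian motion, arXiv:2106.00917.

\bibitem{PR} G. Pasemann and M. Rei\ss, Information bounds for inference in stochastic evolution equations observed under noise, arXiv:2505.14051.

\bibitem{PT} V. Pipiras and M. S. Taqqu, Integration questions related to fractional Brownian motion, Probab. Theory Related Fields, 118 (2000), 251--291.

\bibitem{SzT} G. Szymanski and T. Takabatake, Asymptotic efficiency for fractional Brownian motion with general noise, arXiv:2311.18669.

\bibitem{vdV} A. W. van der Vaart, Asymptotic Statistics, Cambridge University Press, 1998.

\bibitem{XLTK} G. Xu, H. Liu, L. Tong, and T. Kailath, A least-squares approach to blind channel identification, IEEE Trans. Signal Process., 43 (1995), 2982--2993.

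\end{thebibliography}

\end{document}
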